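\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\x}{\mathrm{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Tx}{\hat{\Sigma}}
\newcommand{\Txl}{\hat{\Sigma}_{\lambda}}
\newcommand{\Tl}{\Sigma_{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{\textbf{Implicit Regularization of Accelerated Methods:\\ a Short Proof}}
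\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pagliana and Rosasco showed that, for least squares in a Hilbert space, a variant of heavy-ball and Nesterov acceleration reach the statistical accuracy of gradient descent in the square root of the number of iterations. We give a short proof of their error bounds. Beyond spectral calculus, it uses only Cauchy's theorem and the Golden--Thompson inequality. One contour integral gives the filtering properties of both accelerated methods, and one scalar inequality replaces the theory of operator monotone functions for all source exponents. The proof also covers Nesterov acceleration in the non-attainable case, which their paper left open.
\end{abstract}

\section{Introduction}

An iterative solver that is stopped early acts as a regularizer, with the number of iterations as its parameter. This principle is classical in inverse problems \cite{EHN}, and for gradient descent it leads to bounds on the test error \cite{YRC}. Pagliana and Rosasco \cite{PR} asked what changes when momentum is added. Their main result \cite[Theorem 2]{PR} is that $t$ accelerated steps obey the same bias and variance bounds as $t^2$ steps of gradient descent.

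The known proof has two layers. The first estimates the polynomials generated by each iteration, using asymptotics of Jacobi polynomials, Markov's inequality for derivatives, and a separate argument for Nesterov's method. The second is the general theory of spectral algorithms \cite{LRRC}. It compares empirical and population iterates through three concentration estimates, the Cordes inequality and properties of operator monotone functions. High smoothness of the target requires a further argument.

In this paper we shorten both layers. The polynomials of the two accelerated methods are given by the same integral between two points of the unit circle, and we estimate it along two paths. We then compare the iterates with a spectral truncation of the target, the same for every method. This comparison needs a lower bound on the empirical covariance and the concentration of one random vector, and we prove both. No lemma of \cite{PR} or of the literature on spectral algorithms is assumed. Sections \ref{sec:setting} to \ref{sec:learning} contain the statements, and Appendices \ref{app:filter} and \ref{app:bound} contain the whole proof.

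\section{Learning with gradient descent and momentum}\label{sec:setting}

We use the setting of \cite{PR}. The data $(x_i,y_i)_{i=1}^n$ are independent copies of a pair $(x,y)$ with law $\rho$ on $\X\times\R$, where $\X$ is a separable Hilbert space and $\norm{x}\le\kappa$ almost surely. An estimator $\hat w$ is judged by its excess risk
\[
\risk(\hat w)-\inf_\X\risk,\qquad\text{where}\quad \risk(w)=\E(\scal{w,x}-y)^2 .
\]
Write $\y=(y_i)_i$, $\x w=(\scal{w,x_i})_i$ and $\x^*\y=\frac1n\sum_i y_ix_i$. With $(u\otimes v)w=\scal{v,w}u$, the covariance operator and its empirical version are
\[
\Sigma=\E\,x\otimes x,\qquad \Tx=\x^*\x=\frac1n\sum_{i=1}^n x_i\otimes x_i .
\]
Both have spectrum in $[0,\kappa^2]$. For $\lambda>0$ we set $\Tl=\Sigma+\lambda\I$ and $\Txl=\Tx+\lambda\I$. The effective dimension is $\N(\lambda)=\Tr(\Sigma\Tl^{-1})$.

\subsection{The three iterations}

All methods start from $\hat w_{-1}=\hat w_0=0$. Gradient descent with step size $0<\alpha\le\kappa^{-2}$ is
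\begin{equation}\label{gd}
\hat w_{t+1}=\hat w_t-\alpha\x^*(\x\hat w_t-\y).
\end{equation}

\subsubsection*{Heavy-ball}
The variant considered is the $\nu$-method,
\begin{equation}\label{hb}
\hat w_{t}=\hat w_{t-1}-\alpha_t\x^*(\x\hat w_{t-1}-\y)+\beta_t(\hat w_{t-1}-\hat w_{t-2}),\qquad t\ge1,
\end{equation}
where $\beta_1=0$ and otherwise
\[
\alpha_t=\frac4{\kappa^2}\frac{(2t+2\nu-1)(t+\nu-1)}{(t+2\nu-1)(2t+4\nu-1)},\quad
\beta_t=\frac{(t-1)(2t-3)(2t+2\nu-1)}{(t+2\nu-1)(2t+4\nu-1)(2t+2\nu-3)} .
\]
We allow any $\nu\ge1/2$, which includes the range $\nu>1$ of \cite{PR}.

\subsubsection*{Nesterov acceleration}
For $0<\alpha\le\kappa^{-2}$ and $\beta\ge1$, the iteration is
\begin{equation}\label{nest}
\hat w_{t+1}=\hat v_t-\alpha\x^*(\x\hat v_t-\y),\qquad
\hat v_t=\hat w_t+\frac{t-1}{t+\beta}(\hat w_t-\hat w_{t-1}).
\end{equation}

\section{Spectral filtering for the three methods}\label{sec:filter}

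By induction, each method has the form $\hat w_t=g_t(\Tx)\x^*\y$ for a polynomial $g_t$. Its residual is $r_t(\sigma)=1-\sigma g_t(\sigma)$. We attach to each method a regularization parameter $\lambda$ and an exponent $q\ge1/2$, called the qualification.

\begin{center}
\begin{tabular}{l|c|c}
\textbf{Method} & $\lambda$ & $q$\\ \hline
Gradient descent \eqref{gd} & $1/t$ & $\infty$\\
Heavy-ball \eqref{hb} & $1/t^2$ & $\nu$\\
Nesterov \eqref{nest} & $1/t^2$ & $(\beta+1)/4$
\end{tabular}
\end{center}

\begin{proposition}\label{prop:filter}
For each method and each finite $s\in[0,q]$ there is a constant $C$ such that, for all $t\ge1$ and $\sigma\in[0,\kappa^2]$,
\begin{equation}\label{filter}
(\sigma+\lambda)\,|g_t(\sigma)|\le C,\qquad (\sigma+\lambda)^s\,|r_t(\sigma)|\le C\lambda^s .
\end{equation}
\end{proposition}

These estimates are known \cite{EHN,Kin}, and Appendix \ref{app:filter} gives a direct proof. They are all that the statistical analysis uses about the algorithms.

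\section{Learning properties}\label{sec:learning}

Throughout, $t\ge1$, $\delta\in(0,1/2)$, and $\lambda$ is given by the table. The sample size is called \emph{large enough} if
\begin{equation}\label{large}
n\lambda\ge\kappa^2\log\frac{4(\N(\lambda)+1)}{\delta}.
\end{equation}
The corresponding hypothesis of \cite{PR}, made explicit in their Theorem 4, is
\[
n\lambda\ge8\kappa^2\log\frac{4\kappa^2(\N(\lambda)+1)}{\delta\norm{\Sigma}},
\]
and it implies \eqref{large}. We state the simplest case first.

\subsection{Attainable case}

\begin{theorem}\label{thm:basic}
Suppose that $|y|\le M$ almost surely and that $\risk$ has a minimizer $w^*\in\X$. For each of the three methods, if \eqref{large} holds, then with probability at least $1-\delta$
\[
\risk(\hat w_t)-\inf_\X\risk\le C\Big(\lambda+\frac1{n\lambda}\Big)\log^2\frac2\delta ,
\]
with $C$ independent of $n,t,\delta$. The rate is $n^{-1/2}$ when $t\asymp n^{1/2}$ for gradient descent and $t\asymp n^{1/4}$ for the accelerated methods.
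\end{theorem}

\subsection{General result}

Let $\rho_\X$ be the law of $x$ and let $\norm{\cdot}_\rho$ be the norm of $L^2(\rho_\X)$. Define $S:\X\to L^2(\rho_\X)$ by $Sw=\scal{w,\cdot}$, so that $\Sigma=S^*S$, and put $L=SS^*$. Let $f_\rho(x)=\E[y|x]$, and let $f_\h$ be its orthogonal projection onto the closure of the range $\h$ of $S$. The assumptions are those of \cite[Theorem 2]{PR}.

\begin{assumption}\label{a:moment}
For some $M,Q>0$ and all integers $l\ge2$, $\E[\,|y|^l\,|\,x]\le\frac12l!M^{l-2}Q^2$ almost surely.
\end{assumption}

\begin{assumption}\label{a:miss}
For some $B>0$, $\E[(f_\h(x)-f_\rho(x))^2\,x\otimes x]\preceq B^2\Sigma$.
\end{assumption}

\begin{assumption}\label{a:source}
For some $r>0$, $f_\h=L^rg_0$ with $\norm{g_0}_\rho\le R$. For some $\gamma\ge1$ and $c_\gamma>0$, $\N(\lambda)\le c_\gamma\lambda^{-1/\gamma}$ for all $\lambda\in(0,1]$.
\end{assumption}

\begin{theorem}\label{thm:main}
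Let Assumptions \ref{a:moment}, \ref{a:miss} and \ref{a:source} hold with $r\le q$. For each of the three methods, if \eqref{large} holds, then with probability at least $1-\delta$
\begin{equation}\label{main}
\risk(\hat w_t)-\inf_\X\risk\le C\Big(\lambda^{2r}+\frac{\lambda^{-1/\gamma}}n\Big)\log^2\frac2\delta .
\end{equation}
The constant depends only on $\kappa,M,Q,B,R,r,c_\gamma$ and the parameters of the method. The bracket equals $t^{-2r}+t^{1/\gamma}/n$ for gradient descent and $t^{-4r}+t^{2/\gamma}/n$ for the accelerated methods. Under \eqref{large}, the respective stopping rules
\[
t\asymp n^{\frac{\gamma}{2\gamma r+1}}\qquad\text{and}\qquad t\asymp n^{\frac{\gamma}{4\gamma r+2}}
\]
therefore give the rate $n^{-\frac{2\gamma r}{2\gamma r+1}}$.
\end{theorem}

This contains \cite[Theorem 2]{PR}. For Nesterov acceleration that result requires $r=1/2$, and the case $r<1/2$ is conjectured there. Here every $0<r\le(\beta+1)/4$ is allowed.

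The stopping rules satisfy \eqref{large} for all large $n$ when $2r+1/\gamma>1$, because $n\lambda$ then grows as a power of $n$ and the right side grows at most logarithmically. This is also the range in which \cite{PR} derive the rate, since their proof takes $\lambda$ of order $n^{-\theta}$ with $\theta<1$. The hypothesis on the sample size cannot be dropped: Appendix \ref{app:example} shows that the rate can fail when $2r+1/\gamma<1$. For $2r+1/\gamma\le1$, the bound \eqref{main} with $\lambda$ a large multiple of $(\log n)/n$ gives the rate $((\log n)/n)^{2r}$. Like \cite{PR}, we do not remove this logarithm on the boundary $2r+1/\gamma=1$.

The idea of the proof is as follows. Truncating the spectral expansion of $f_\h$ at $\lambda$ gives a vector $w=\Tl^sh$, with $s=\max(r-\frac12,0)$, whose approximation error is at most $R\lambda^r$. Then
\begin{equation}\label{decomp}
\hat w_t-w=g_t(\Tx)\,\x^*(\y-\x w)\;-\;r_t(\Tx)\Txl^sh\;-\;r_t(\Tx)(\Tl^s-\Txl^s)h .
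\end{equation}
The first term is noise, and the second is controlled by \eqref{filter}. The third is where perturbation theory and case distinctions on $r$ usually enter. A scalar inequality shows that, for every $s$, it obeys the same bound as the noise, so the two can be estimated together.

\subsection{Related work}

The closest analysis is that of Lin, Rudi, Rosasco and Cevher \cite{LRRC}, which \cite{PR} follow. From these papers we keep the splitting of the error into a $g_t$ term and an $r_t$ term, and the variance computation in Lemma \ref{lem:noise}. Their general theorems ask for qualification at least one. The appendix of \cite{PR} treats operator monotone source functions, which for powers means $r\le1$; larger $r$ is reached in \cite{LRRC} through a product with a Lipschitz function. The works \cite{BPR,BM,DFH,GLZ} treat spectral algorithms for $r\ge1/2$. Passing from the empirical to the population norm is also central in \cite{CW}. Mourtada and Rosasco \cite{MR} give an elementary analysis of ridge regression, in expectation and for well-specified models. The recent framework of \cite{SLS} covers gradient and mirror descent for general losses, under an approximation condition that corresponds here to $r\le1/2$. The table lists the steps we replace.

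\begin{center}\small
\begin{tabular}{p{2.7cm}|p{6.6cm}|p{4.9cm}}
\textbf{Step} & \textbf{In \cite{PR,LRRC,Kin}} & \textbf{Here}\\ \hline
Filters & Hilb-type asymptotics, Markov's inequality; in \cite{PR}, an energy argument from \cite{Neu} & one integral (Lemma \ref{lem:poly})\\ \hline
Comparison & population iterates & spectral truncation\\ \hline
Covariance & operator Bernstein inequality & one-sided bound (Lemma \ref{lem:lower})\\ \hline
Noise and $\Tx-\Sigma$ & two further concentration estimates & one random vector (Lemma \ref{lem:noise})\\ \hline
Smoothness and norms & operator monotone and Lipschitz functions, Cordes inequality & scalar inequality (Lemma \ref{lem:power})
\end{tabular}
\end{center}

Several ingredients are borrowed. The Gegenbauer form of the residuals is due to Brakhage \cite{Bra} for the $\nu$-method and to Kindermann \cite{Kin} for Nesterov's method; the value $(\beta+1)/4$ is also from \cite{Kin}. The two paths in Lemma \ref{lem:poly} give the classical integrals of Laplace and Stieltjes type \cite{Sze}. Lemma \ref{lem:lower} uses the method of Ahlswede and Winter \cite{AW}, with the function $e^u-1-u$ removing the dimension as in \cite{HKZ,Min}. The $\cosh$ argument in Lemma \ref{lem:noise} is that of Pinelis and Sakhanenko \cite{PS,Pin}, and weighted deviations of $\Tx$ appear in \cite{CDV,GLZ}. Lemma \ref{lem:power} is a weighted form of the standard Hilbert--Schmidt computation in two eigenbases \cite{BS}. Our contribution is the reduction of the theorem to these four short lemmas.

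\section{Conclusion}

The learning bounds of \cite{PR} follow from the two scalar estimates \eqref{filter} and the identity \eqref{decomp}. The statistical argument is the same for all three methods and all admissible source exponents. It needs only $q\ge\max(r,1/2)$, which is why Nesterov acceleration requires no separate treatment.

\appendix

\section{Appendix: filtering properties}\label{app:filter}

From now on $C$ denotes a constant that may change from line to line and does not depend on $n,t,\lambda,\delta$ or $\sigma$. The numbers $p_k$ below are values of normalized Gegenbauer polynomials, but we use only their recurrence.

\begin{lemma}\label{lem:poly}
Let $\mu\ge1$, $\theta\in(0,\pi/2]$ and $c=\cos\theta$. Define $p_0=1$ and
\begin{equation}\label{rec}
(k+2\mu)\,p_{k+1}-2(k+\mu)\,c\,p_k+k\,p_{k-1}=0,\qquad k\ge0,
\end{equation}
the last term being absent for $k=0$. Then, with $C_\mu$ depending only on $\mu$,
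\[
|p_k|\le1,\qquad 1-p_k\le k^2\sin^2\theta,\qquad |p_k|\le C_\mu(1+k\sin\theta)^{-\mu}.
\]
\end{lemma}

\begin{proof}
Let $D(z)=(1-e^{i\theta}z)(1-e^{-i\theta}z)=1-2cz+z^2$. Its nonnegative powers, defined by the principal branch in each factor, are holomorphic in the unit disc and continuous on its closure. By Cauchy's theorem,
\[
J_k=\int_{e^{-i\theta}}^{e^{i\theta}}z^kD(z)^{\mu-1}\,dz
\]
can be computed along the chord or along the two radii. The function $z^kD^\mu$ vanishes at both endpoints, and its derivative is
\[
\big((k+2\mu)z^{k+1}-2(k+\mu)cz^k+kz^{k-1}\big)D^{\mu-1}.
\]
So $J_k$ satisfies \eqref{rec}, and $J_k=J_0\,p_k$.

\emph{The chord.} For $z=c+iu\sin\theta$ with $|u|<1$ we have $D=(1-u^2)\sin^2\theta>0$. Thus $|J_0|=(\sin\theta)^{2\mu-1}\int_{-1}^1(1-u^2)^{\mu-1}du$, and $p_k$ is an average of $z^k$ with a positive weight. This gives $|p_k|\le1$. Next, \eqref{rec} can be written as
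\[
(k+2\mu)(p_{k+1}-p_k)=k(p_k-p_{k-1})-2(k+\mu)(1-c)p_k .
\]
By induction $|p_{k+1}-p_k|\le(2k+1)(1-c)$, and hence $1-p_k\le k^2(1-c)\le k^2\sin^2\theta$.

\emph{The radii.} For the last bound we may assume $k\sin\theta\ge1$. For $z=(1-u)e^{\pm i\theta}$ with $0\le u\le1$ we have $|z|^k\le e^{-ku}$ and $|D|\le u(u+2\sin\theta)\le u(ku+2)\sin\theta$. Substituting $v=ku$,
\[
|J_k|\le2(\sin\theta)^{\mu-1}k^{-\mu}\int_0^\infty e^{-v}\big(v(v+2)\big)^{\mu-1}dv .
\]
Dividing by $|J_0|$ bounds $|p_k|$ by a constant times $(k\sin\theta)^{-\mu}$, as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:filter}]
By continuity we may take $\sigma>0$. Write $\alpha\sigma=\sin^2\theta$ and $c=\cos\theta$, with $\alpha=\kappa^{-2}$ for heavy-ball. It suffices to show
\begin{equation}\label{three}
|r_t(\sigma)|\le1,\qquad 1-r_t(\sigma)\le C\sigma/\lambda,\qquad |r_t(\sigma)|\le C(\lambda/\sigma)^q,
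\end{equation}
with $s$ in place of $q$ if $q=\infty$. Indeed, the first two bounds control $\sigma|g_t|$ and $\lambda|g_t|$. The estimate for $r_t$ in \eqref{filter} follows from the first bound when $\sigma\le\lambda$ and from the third when $\sigma\ge\lambda$.

\emph{Gradient descent.} Here $r_t=(1-\alpha\sigma)^t$, so $0\le r_t\le e^{-\alpha\sigma t}$ and $1-r_t\le\alpha\sigma t$. This gives \eqref{three}.

\emph{Heavy-ball.} By \eqref{hb}, $r_0=1$ and $r_t-r_{t-1}=\beta_t(r_{t-1}-r_{t-2})-\alpha_t\sigma r_{t-1}$. Take $\mu=2\nu$ and write \eqref{rec} as $cp_k=a_kp_{k+1}+b_kp_{k-1}$, with $b_k=k/(2k+2\mu)$ and $a_k=1-b_k$. Applying this twice gives
\[
a_ka_{k+1}(p_{k+2}-p_k)=b_kb_{k-1}(p_k-p_{k-2})-p_k\sin^2\theta ,
\]
the first term on the right being absent for $k=0$. For $k=2t-2$ we have $1/(a_ka_{k+1})=\kappa^2\alpha_t$ and, if $t\ge2$, $b_kb_{k-1}/(a_ka_{k+1})=\beta_t$. Hence $r_t=p_{2t}$, and Lemma \ref{lem:poly} gives \eqref{three} with $q=\mu/2$.

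\emph{Nesterov acceleration.} By \eqref{nest}, $r_1=c^2$ and
\[
(t+\beta)\,r_{t+1}=c^2\big((2t+\beta-1)r_t-(t-1)r_{t-1}\big),\qquad t\ge1 .
\]
Comparison with \eqref{rec} for $\mu=(\beta+1)/2$ and $k=t-1$ shows that $r_t=c^{t+1}p_{t-1}$. By Lemma \ref{lem:poly}, $|r_t|\le1$ and
\[
1-r_t\le(1-c^{t+1})+(1-p_{t-1})\le\big(t+1+(t-1)^2\big)\sin^2\theta\le2t^2\alpha\sigma .
\]
Finally $|r_t|\le C_\mu(t\sin\theta)^{-\mu}$, because $1+(t-1)\sin\theta\ge t\sin\theta$. This is \eqref{three} with $q=\mu/2$.
\end{proof}

\section{Appendix: generalization bound}\label{app:bound}

\subsection{Mathematical setting}

Since $y-f_\h(x)$ is orthogonal in $L^2(\rho)$ to the closure of $\h$,
\begin{equation}\label{proj}
\risk(w)-\inf_\X\risk=\norm{Sw-f_\h}_\rho^2,\qquad \E[yx]=S^*f_\h .
\end{equation}
From $\Sigma=S^*S$ we get $\norm{Su}_\rho\le\norm{\Tl^{1/2}u}$ for all $u\in\X$, and so $\norm{\Tl^{-1/2}S^*}\le1$. For operators, $\norm{\cdot}$ is the operator norm and $\norm{\cdot}_{HS}$ the Hilbert--Schmidt norm. We write $\varphi(u)=e^u-1-u$. This function is nonnegative on $\R$ and increasing on $[0,\infty)$.

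The Golden--Thompson inequality \cite{Gol,Tho} states that $\Tr e^{H+Z}\le\Tr(e^He^Z)$ for real symmetric matrices $H$ and $Z$ of the same size.

\subsection{Lemmas for Theorem \ref{thm:main}}

\subsubsection*{Probabilistic estimates}

\begin{lemma}\label{lem:lower}
If \eqref{large} holds, then $\Tl\preceq17\,\Txl$ with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Let $\tau=n\lambda/\kappa^2$, so that $\tau\ge\log8>2$. The vectors $v_i=4\sqrt\lambda\,\kappa^{-1}\Sigma_{16\lambda}^{-1/2}x_i$ have norm at most one, and $A=\E\,v_i\otimes v_i$ satisfies $n\Tr A=16\tau\N(16\lambda)\le16\tau\N(\lambda)$. Put
\[
Z_i=\tfrac14A-\tfrac12v_i\otimes v_i,\qquad
H=\sum_{i=1}^nZ_i=4\tau\,\Sigma_{16\lambda}^{-1/2}(\Sigma-2\Tx)\Sigma_{16\lambda}^{-1/2}.
\]
Suppose first that $\X$ has finite dimension. We have $\norm{Z_i}\le1$, $\E Z_i=-\frac14A$ and $\E Z_i^2\preceq\frac14A-\frac3{16}A^2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, it follows that $\E e^{Z_i}\preceq\I$. Independence and $n$ applications of Golden--Thompson give $\E\Tr e^H\le\Tr\I$. Therefore
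\[
\E\Tr\varphi(H)\le-\Tr\E H\le4\tau\N(\lambda).
\]
If $H\not\preceq2\tau\I$, then $\Tr\varphi(H)\ge\varphi(2\tau)\ge2\tau e^\tau$, where we used $e^\tau\ge2\tau+1$. So this event has probability at most $2\N(\lambda)e^{-\tau}\le\delta/2$.

In infinite dimension, apply the same argument to the vectors $P_dv_i$, where $P_d$ projects onto the first $d$ vectors of an orthonormal basis. The events $\{P_dHP_d\not\preceq2\tau\I\}$ increase to $\{H\not\preceq2\tau\I\}$, so the bound persists. Finally, $H\preceq2\tau\I$ rearranges to $\Sigma\preceq4\Tx+16\lambda\I$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let Assumptions \ref{a:moment} and \ref{a:miss} hold, and let $n\lambda\ge\kappa^2$. Fix $w\in\X$ and put
\[
\hat z=\x^*(\y-\x w),\qquad
\eps=\norm{Sw-f_\h}_\rho+\sqrt{\frac{\N(\lambda)}n}+\frac{1+\norm w}{n\sqrt\lambda}.
\]
With probability at least $1-\delta/2$, and with $C$ depending only on $\kappa,M,Q,B$,
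\[
\norm{\Tl^{-1/2}\hat z}+\norm{\Tl^{-1/2}(\Tx-\Sigma)}_{HS}\le C\eps\log\frac2\delta .
\]
\end{lemma}

\begin{proof}
Let $\tilde x=\Tl^{-1/2}x$ and consider the random vector
\[
\xi=\big((y-\scal{w,x})\tilde x,\ \tilde x\otimes x\big)
\]
in the Hilbert sum of $\X$ and the space of Hilbert--Schmidt operators on $\X$. Its sample mean is $\bar\xi=(\Tl^{-1/2}\hat z,\Tl^{-1/2}\Tx)$. By \eqref{proj}, $\E\xi=(\Tl^{-1/2}S^*(f_\h-Sw),\Tl^{-1/2}\Sigma)$, and the first component has norm at most $\eps$. It is thus enough to bound $\norm{\bar\xi-\E\xi}$.

\emph{Moments.} We have $\norm\xi\le U+V$, where $U=\norm{\tilde x}\,|y|$ and $V=\norm{\tilde x}(|\scal{w,x}|+\kappa)$. The definition of $\eps$ gives
\[
\norm{\tilde x}\le\kappa n\eps,\qquad V\le\kappa^2n\eps,\qquad \E\norm{\tilde x}^2=\N(\lambda)\le n\eps^2 .
\]
Write $Sw=(Sw-f_\h)+(f_\h-f_\rho)+f_\rho$. For these three parts use, in turn, $\norm{\tilde x}^2\le\kappa^2/\lambda\le n$, the trace of Assumption \ref{a:miss} against $\Tl^{-1}$, and $f_\rho^2\le Q^2$. This yields
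\[
\E V^2\le4n\norm{Sw-f_\h}_\rho^2+4(B^2+Q^2+\kappa^2)\N(\lambda)\le Cn\eps^2 .
\]
For $l\ge2$ we now have $\E V^l\le(\kappa^2n\eps)^{l-2}Cn\eps^2$ and, by Assumption \ref{a:moment}, $\E U^l\le l!(M\kappa n\eps)^{l-2}Q^2n\eps^2$. So there is a constant $C_0$, independent of $l$, such that
\[
\E\norm{\xi-\E\xi}^l\le4^l(\E U^l+\E V^l)\le l!\,(C_0n\eps)^l/n .
\]
Summing over $l$, the centered vectors $v_i=(\xi_i-\E\xi)/(2C_0n\eps)$ satisfy $\E\varphi(\norm{v_i})\le1/n$.

\emph{Tail.} For vectors $a,v$ and $s\in[0,1]$, let $u(s)=\norm{a+sv}$. The function $f=\cosh u$ is smooth. Where $u>0$ we have $u''\ge0$ and $(u')^2+uu''=\norm v^2$. Since $\sinh u\le u\cosh u$,
\[
f''=(u')^2\cosh u+u''\sinh u\le\norm v^2\cosh u\le\norm v^2e^{s\norm v}\cosh\norm a ,
\]
and the bound on $f''$ extends to all $s$ by continuity. Taylor's formula gives
\[
\cosh\norm{a+v}\le\big(1+\varphi(\norm v)\big)\cosh\norm a+f'(0),
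\]
where $f'(0)$ is linear in $v$. Adding the $v_i$ one at a time, we obtain $\E\cosh\norm{\sum_iv_i}\le(1+1/n)^n\le e$. Hence $\norm{\sum_iv_i}\le\log(4e/\delta)$ with probability at least $1-\delta/2$. On this event $\norm{\bar\xi-\E\xi}\le2C_0\eps\log(4e/\delta)$.
\end{proof}

\subsubsection*{An operator inequality}

\begin{lemma}\label{lem:power}
For $s>0$ and $0<\lambda\le1$, and with $C=\max(1,s)(\kappa^2+1)^s$,
\[
\norm{\Tl^s-\Txl^s}_{HS}\le C\norm{\Tl^{-1}(\Sigma-\Tx)}_{HS}.
\]
\end{lemma}

\begin{proof}
For $0<a,b\le\kappa^2+1$, the inequality $1-u^s\le\max(1,s)(1-u)$ on $[0,1]$ gives
\[
|a^s-b^s|\le\max(1,s)\max(a,b)^{s-1}|a-b|\le C\,|a-b|/a .
\]
Take orthonormal eigenbases $(u_j)$ of $\Tl$ and $(\hat u_k)$ of $\Txl$, with eigenvalues $a_j$ and $b_k$. Then
\[
\scal{u_j,(\Tl^s-\Txl^s)\hat u_k}=(a_j^s-b_k^s)\scal{u_j,\hat u_k},\qquad
\scal{u_j,\Tl^{-1}(\Sigma-\Tx)\hat u_k}=\frac{a_j-b_k}{a_j}\scal{u_j,\hat u_k}.
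\]
Square and sum over $j$ and $k$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:basic} and \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Approximation.} Let $(\sigma_j,u_j)$ be the eigenpairs of $\Sigma$ with $\sigma_j>0$. The functions $\psi_j=\sigma_j^{-1/2}Su_j$ are orthonormal and $L=\sum_j\sigma_j\psi_j\otimes\psi_j$. By Assumption \ref{a:source}, $f_\h=\sum_j\sigma_j^ra_j\psi_j$ with $\sum_ja_j^2\le R^2$. Define
\begin{equation}\label{trunc}
w=\sum_{\sigma_j\ge\lambda}\sigma_j^{r}\,\sigma_j^{-1/2}a_ju_j,\qquad s=\max(r-\tfrac12,0),\qquad h=\Tl^{-s}w .
\end{equation}
Reading off the coefficients,
\begin{equation}\label{approx}
\norm{Sw-f_\h}_\rho\le R\lambda^r,\qquad \norm w\le C(1+\lambda^{r-1/2}),\qquad \norm h\le R\lambda^{r-1/2-s}.
\end{equation}
Let $\hat z$ and $\eps$ be as in Lemma \ref{lem:noise}. By \eqref{large} we have $n\lambda\ge\kappa^2$, so the last term of $\eps$ is at most $C(n^{-1/2}+\lambda^r)$. As $\lambda\le1$,
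\begin{equation}\label{eps}
\eps\le C\Big(\lambda^r+\sqrt{\lambda^{-1/\gamma}/n}\Big).
\end{equation}

\emph{Stability.} With probability at least $1-\delta$ the conclusions of Lemmas \ref{lem:lower} and \ref{lem:noise} both hold. The first says that $\Tl^{1/2}\Txl^{-1/2}$, and hence its adjoint, has norm at most $\sqrt{17}$. So for all $u\in\X$
\begin{equation}\label{change}
\norm{\Tl^{1/2}u}\le\sqrt{17}\,\norm{\Txl^{1/2}u},\qquad
\norm{\Txl^{-1/2}u}\le\sqrt{17}\,\norm{\Tl^{-1/2}u}.
\end{equation}
Since $\x^*\y=\hat z+\Tx w$, we have $\hat w_t-w=g_t(\Tx)\hat z-r_t(\Tx)w$, which is \eqref{decomp}. Multiply \eqref{decomp} by $\Txl^{1/2}$ and use Proposition \ref{prop:filter} with the exponents $s+\frac12$ and $\frac12$, both at most $q$:
\[
\norm{\Txl^{1/2}(\hat w_t-w)}\le C\Big(\norm{\Txl^{-1/2}\hat z}+\lambda^{s+1/2}\norm h+\lambda^{1/2}\norm{(\Tl^s-\Txl^s)h}\Big).
\]
The first term in the bracket is at most $\sqrt{17}\,\norm{\Tl^{-1/2}\hat z}$, and the second is at most $R\lambda^r$. The third vanishes if $s=0$. If $s>0$, then $\norm h\le R$, and by Lemma \ref{lem:power} and $\norm{\Tl^{-1/2}}\le\lambda^{-1/2}$ the third term is at most $C\norm{\Tl^{-1/2}(\Sigma-\Tx)}_{HS}$.

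\emph{Learning bound.} Combining these estimates with Lemma \ref{lem:noise}, \eqref{approx} and \eqref{change},
\[
\norm{S\hat w_t-f_\h}_\rho\le R\lambda^r+\sqrt{17}\,\norm{\Txl^{1/2}(\hat w_t-w)}\le C(\lambda^r+\eps)\log\frac2\delta .
\]
Squaring and using \eqref{proj} and \eqref{eps} proves \eqref{main}. Both stopping rules amount to $\lambda\asymp n^{-\gamma/(2\gamma r+1)}$, for which the two terms of \eqref{main} have order $n^{-2\gamma r/(2\gamma r+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:basic}]
Here $f_\h=Sw^*$. The assumptions of Theorem \ref{thm:main} hold with $Q=M$, $B=M+\kappa\norm{w^*}$, $r=1/2$, $R=\norm{w^*}$, $\gamma=1$ and $c_1=\kappa^2$.
\end{proof}

\section{Appendix: two complements}

Neither of the following is used in the proofs above.

\subsection{Other source conditions and norms}

The appendix of \cite{PR} also treats general source functions and stronger norms, for filters of qualification at least one. The same argument applies. Let a filter satisfy \eqref{filter} with $s=1$, let $\lambda\le\min(1,\kappa^2)$, and keep \eqref{large} and Assumptions \ref{a:moment} and \ref{a:miss}. Let $f_\h=\Phi(L)g_0$ with $\norm{g_0}_\rho\le R$, where $\Phi\ge0$, $\Phi(0)=0$ and $\Phi(\sigma)\sigma^{-\zeta}$ is nondecreasing for some $\zeta\ge0$. Suppose also that $\Phi(\sigma)/\sigma\le C\Phi(\lambda)/\lambda$ for $\lambda\le\sigma\le\kappa^2$; this is the consequence of operator monotonicity used in \cite{PR}.

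Replace $\sigma_j^r$ by $\Phi(\sigma_j)$ in \eqref{trunc}. For $0\le a\le\min(\zeta,1/2)$, the coefficients give
\[
\norm{L^{-a}(Sw-f_\h)}_\rho\le R\lambda^{-a}\Phi(\lambda),\quad
\norm w\le C(1+\lambda^{\zeta-1/2}),\quad
\lambda\norm{\Tl^{-1/2}w}\le C\Phi(\lambda).
\]
By \eqref{filter} and \eqref{change}, $\norm{\Txl^{1/2}r_t(\Tx)w}\le C\lambda\norm{\Txl^{-1/2}w}\le C\Phi(\lambda)$. The term $g_t(\Tx)\hat z$ is bounded as before. Since $\norm{L^{-a}Su}_\rho\le\lambda^{-a}\norm{\Tl^{1/2}u}$, with probability at least $1-\delta$
\[
\norm{L^{-a}(S\hat w_t-f_\h)}_\rho\le C\lambda^{-a}\Big(\Phi(\lambda)+\sqrt{\frac{\N(\lambda)}n}+\frac1{n\lambda^{\max(1/2,\,1-\zeta)}}\Big)\log\frac2\delta .
\]

\subsection{A condition on the sample size is needed}\label{app:example}

Let $2r+1/\gamma<1$, so that $\theta=\gamma/(2\gamma r+1)>1$. We construct one distribution satisfying Assumptions \ref{a:moment}--\ref{a:source} for which gradient descent stopped at $t=\lceil n^\theta\rceil$ does not achieve the rate $n^{-2r\theta}$.

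For $j\ge j_0$ put $n_j=2^j$, $\lambda_j=1/\lceil n_j^\theta\rceil$ and $\pi_j=j^{-2}$, and let the vectors $u_j,v_j$ form an orthonormal family. Let $\rho$ give
\[
\text{mass }\pi_j\text{ to }\big(\sqrt{\lambda_j/\pi_j}\,(u_j+v_j),\ \lambda_j^r\big),\qquad
\text{mass }\frac1{2n_j}\text{ to }(u_j,0),
\]
and the remaining mass to $(0,0)$. For large $j_0$ this is a probability measure, $\norm x\le1$, $|y|\le1$ and $\lambda_j\le1/(2n_j)$. On the span of $u_j$ and $v_j$, the two eigenvalues of $\Sigma$ lie in $[\lambda_j/3,\,2/n_j]$. They are also the eigenvalues of $L$ on the functions supported by the two corresponding inputs. Hence $f_\h=f_\rho$, $\norm{L^{-r}f_\rho}_\rho^2\le3^{2r}\sum_j\pi_j$ and $\N(\lambda)=O(\log(2/\lambda))$, so the assumptions hold.

Take $n=n_j$ and $t=1/\lambda_j$. The input $u_j$ is absent from the sample with probability at least $1/2$. By Chebyshev's inequality, the other input of block $j$ has frequency at least $\pi_j/2$, except with probability at most $4/(n_j\pi_j)$. For large $j$ both events occur with probability at least $1/3$. In that case $u_j+v_j$ is an eigenvector of $\Tx$ with eigenvalue $\sigma\ge\lambda_j$, and
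\[
\scal{\hat w_t,u_j}=\tfrac12\big(1-(1-\alpha\sigma)^t\big)\sqrt{\pi_j}\,\lambda_j^{r-1/2}\ge\tfrac12(1-e^{-\alpha})\sqrt{\pi_j}\,\lambda_j^{r-1/2}.
\]
The excess risk is at least $\scal{\hat w_t,u_j}^2/(2n_j)$. Its ratio to $n_j^{-2r\theta}\asymp\lambda_j^{2r}$ is therefore at least a positive constant times $\pi_j/(n_j\lambda_j)\ge j^{-2}2^{j(\theta-1)}$, which tends to infinity.

\end{document}
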